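\documentclass[reprint,amsfonts,amssymb,amsmath,pra,twocolumn,nofootinbib]{revtex4-1}

\usepackage{amsthm}
\usepackage{dsfont}
\usepackage[colorlinks=true,citecolor=magenta,linkcolor=magenta]{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{crllr}{Corollary}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\mcm}{\mathcal{M}}
\newcommand{\mcd}{\mathcal{D}}
\newcommand{\mcw}{\mathcal{W}}
\newcommand{\mbe}{\mathbb{E}}
\newcommand{\id}{\mathds{1}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\lm}{\lambda}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\ev}[1]{\langle #1\rangle}

\begin{document}
\title{Real classical shadows by counting Pauli strings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Real classical shadows, introduced by West, Mele, Larocca and Cerezo, lower the cost of estimating real observables by randomizing over orthogonal gates. Their variances have been computed with the orthogonal Weingarten calculus and transferred to real Clifford circuits by a 3-design theorem. Here we derive the measurement channels and the variances with neither tool. Sign flips show that only two families of Pauli averages matter, and the purity of the measured vector determines them by counting. One argument covers both Haar random orthogonal gates and real Cliffords. For local gates, a comparison of two $3\times3$ tables bounds the variance of every visible observable $A$ on $k$ qubits by $2^k\|A\|_\infty^2$. This improves the original bound $3^k\|A\|_\infty^2$ and is sharp.
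\end{abstract}

\maketitle

\section{Introduction}
Classical shadows turn randomized measurements of a quantum state $\rho$ into estimates of many expectation values at once~\cite{huang}. If $\hat a_i$ is an unbiased single-shot estimator of $\Tr[\rho A_i]$, then
\begin{equation}
\mathcal{O}\left(\frac{\log M}{\varepsilon^2}\max_i\Var[\hat a_i]\right)
\end{equation}
copies suffice to learn $M$ such values to precision $\varepsilon$. Analyzing a protocol therefore means finding its measurement channel, which defines the estimators, and then finding their variances.

West, Mele, Larocca and Cerezo~\cite{west} did this for global and local orthogonal gates. They showed that on real observables the global protocol typically needs half as many samples as its unitary counterpart. On $k$-qubit observables built from $\id$, $X$ and $Z$, the local protocol gains a factor exponential in $k$. Their proof expands a third moment over the fifteen Brauer diagrams spanning the orthogonal commutant, and solves a $5\times5$ system for the coefficients. The general local bound takes a further argument with a partial order on Pauli strings. The passage to Clifford circuits rests on the theorem that real Cliffords form an orthogonal 3-design~\cite{nebe,hashagen}.

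The channels, also obtained for real bases in Ref.~\cite{liang}, are known to follow quickly from Schur's lemma once the irreducible components of operator space are identified~\cite{chen,groups}. That method does not give the exact variance, for which the recent treatment of Hingane and Koh~\cite{hingane} again uses the Weingarten calculus and the 3-design theorem. For Haar random gates and a real basis, the standard Gaussian (Wick) formula for moments on the sphere can replace the linear system. It leaves in place the fifteen pairings, the design theorem and the local argument.

In this work we prove the four propositions and two corollaries of Ref.~\cite{west} from two facts. The distribution of the measured vector $\ket v$ is invariant under real Clifford gates, and
\begin{equation}\label{eq:pure}
d\,\proj v=\sum_Q\langle v|Q|v\rangle\,Q\,,
\end{equation}
where $d$ is the dimension and $Q$ runs over the Pauli strings. We evaluate no integral and use no commutant, irreducibility or design theorem. The third moment needed for the global variance is the solution of one linear equation in one unknown. The local bound follows by dropping nonnegative terms from an identity, and comes out as $2^k$ in place of $3^k$.

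Several ingredients are borrowed. Bu, Koh, Garcia and Jaffe~\cite{bu} showed that Pauli invariance diagonalizes the channel and gives the second moment for a single Pauli string. Expansions of the second moment over pairs of strings appear in Refs.~\cite{huang,bertoni,brieger}. Transitivity on pairs of strings underlies Webb's proof that the full Clifford group is a unitary 3-design~\cite{webb}. The closest precedent for our local argument is Ref.~\cite{fermion}, which bounds matchgate variances through positive maps applied to the square of the observable. Our contributions are the short derivation based on Eq.~\eqref{eq:pure}, and the identity and sharp bound of Corollary~\ref{cor:lo}, which to our knowledge are new.

\section{Background}
As in Ref.~\cite{west}, we consider $n$ qubits, set $d=2^n$, and transpose in the computational basis. Observables are Hermitian. The letters $P,Q,R$ denote Pauli strings, i.e., elements of $\{\id,X,Y,Z\}^{\otimes n}$, and the weight $|P|$ is the number of non-identity factors. Every string satisfies $P^\tp=\epsilon_PP$ for a sign $\epsilon_P$, its \textit{parity}. The real Clifford group ${\rm RCl}_n$ consists of the real orthogonal matrices that permute the strings, up to signs, under conjugation. It contains $X_j$, $Z_j$ and the Hadamard, CNOT and SWAP gates.

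A protocol is specified by a group $G$ and an orthonormal basis $\mcw$. It is \textit{global} if $G$ is ${\rm O}(d)$ or ${\rm RCl}_n$. It is \textit{local} if $G$ is ${\rm O}(2)^{\otimes n}$ or ${\rm RCl}_1^{\otimes n}$ and $\mcw$ is the computational basis. In each shot one applies a Haar random $U\in G$ to $\rho$, measures in $\mcw$, and on outcome $w$ records $\ket v=U^\dagger\ket w$. The basis is \textit{real} if every $\proj w$ is symmetric.

We abbreviate $\ev B=\langle v|B|v\rangle$. An overline denotes the average over $U$ and an independent, \textit{uniform} $w\in\mcw$, while $\mbe$ denotes the expectation in the experiment. By the Born rule, for any function $F$,
\begin{equation}\label{eq:born}
\mbe[F(v)]=d\;\overline{\ev\rho F(v)}\,.
\end{equation}
The measurement channel is
\begin{equation}\label{eq:mc}
\mcm(B)=d\;\overline{\ev B\,\proj v}\,.
\end{equation}
With $\mcm^{-1}$ its pseudo-inverse, the classical shadow and the estimator of an observable $A$ are
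\begin{equation}
\hat\rho=\mcm^{-1}(\proj v)\,,\qquad \hat a=\Tr[A\hat\rho]\,.
\end{equation}
Operators in the image of $\mcm$ are called \textit{visible}. Finally, we write $\mcd_p(A)=p\Tr[A]\id/d+(1-p)A$ for the depolarizing channel, and
\begin{equation}
A_+=\frac{A+A^\tp}{2}-\frac{\Tr[A]}{d}\id\,,\qquad A_-=\frac{A-A^\tp}{2}
\end{equation}
for the traceless symmetric part and the antisymmetric part of $A$.

\section{Results}
We number the statements as in Ref.~\cite{west}. Each holds for both the orthogonal and the real Clifford version of the protocol, and all are proved in Appendices~\ref{app:prelim} and~\ref{app:proofs}. The first two concern global protocols with a real basis.

\begin{prop}\label{prop:gmc}
A global protocol with any real basis has the measurement channel
\begin{align}
\mcm(A)&=\frac{\Tr[A]\id+A+A^\tp}{d+2}\nonumber\\
&=\mcd_{d/(d+2)}\left(\frac{A+A^\tp}{2}\right).
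\end{align}
\end{prop}

\begin{prop}\label{prop:gvar}
In the same setting, for every state $\rho$ and observable $A$,
\begin{equation}\label{eq:gvar}
\Var[\hat a]=\frac{d+2}{2d+8}\big(\Tr[A_+^2]+4\Tr[\rho A_+^2]\big)-\Tr[\rho A_+]^2.
\end{equation}
\end{prop}

The visible operators are thus the symmetric ones. For comparison, global unitary shadows have variance~\cite{huang}
\begin{equation}\label{eq:uvar}
\Var_{\rm U}=\frac{d+1}{d+2}\big(\Tr[A_0^2]+2\Tr[\rho A_0^2]\big)-\Tr[\rho A_0]^2,
\end{equation}
where $A_0=A_++A_-$. For symmetric $A$, Eq.~\eqref{eq:gvar} never exceeds Eq.~\eqref{eq:uvar}, since $(d+2)^2\leq(d+1)(d+4)$. Their ratio tends to $1/2$ when $\|A_0\|_2/\|A_0\|_\infty\to\infty$.

For local protocols the channel acts qubit by qubit.

\begin{prop}\label{prop:lmc}
A local protocol has the measurement channel $\mcm(A)=\mcd_{1/2}^{\otimes n}(A_{\rm L.S.})$, where $A_{\rm L.S.}$ is obtained from the Pauli expansion of $A$ by deleting every string that contains a $Y$. For gates $U_j$ and outcomes $b_j$, the classical shadow is
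\begin{equation}
\hat\rho=\bigotimes_{j=1}^n\left(2U_j^\dagger\proj{b_j}U_j-\tfrac12\id\right).
\end{equation}
\end{prop}

\begin{crllr}\label{cor:lp}
In a local protocol, a string $P\in\{\id,X,Z\}^{\otimes n}$ of weight $k$ is estimated with variance $2^k-\Tr[\rho P]^2\leq2^k$.
\end{crllr}

For a general visible observable on $k$ qubits, Ref.~\cite{west} proves the bound $3^k\|A\|_\infty^2$. In fact a single string is already the worst case.

\begin{crllr}\label{cor:lo}
Let $A$ be an observable in the span of $\{\id,X,Z\}^{\otimes n}$ that is supported on a set $K$ of $k$ qubits. For $S\subseteq K$, let $A_S$ be the sum of the Pauli terms of $A$ supported within $S$, and let $\hat a_S$ be its estimator. In a local protocol,
\begin{equation}\label{eq:identity}
\sum_{S\subseteq K}\mbe[\hat a_S^2]=2^k\Tr[\rho\,\mcm(A^2)]\,.
\end{equation}
In particular, $\Var[\hat a]\leq\mbe[\hat a^2]\leq2^k\|A\|_\infty^2$.
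\end{crllr}

The bound is attained by any weight-$k$ string in Corollary~\ref{cor:lp} with $\Tr[\rho P]=0$.

Lastly we allow any basis. Following Ref.~\cite{west}, its \textit{reality} is $\alpha=\sum_w|\langle w|w^*\rangle|^2$, which equals $d$ for a real basis.

\begin{prop}\label{prop:cmc}
A global protocol with a basis of reality $\alpha$ has the measurement channel
\begin{equation}\label{eq:cmc}
\mcm(A)=\frac{\Tr[A]}{d}\id+\lm_+A_++\lm_-A_-\,,
\end{equation}
where
\begin{equation}\label{eq:lambdas}
\lm_+=\frac{d+\alpha-2}{(d-1)(d+2)}\,,\qquad\lm_-=\frac{d-\alpha}{d(d-1)}\,.
\end{equation}
Equivalently,\footnote{The second form, which is that of Ref.~\cite{west}, is undefined when $d=2$ and $\alpha=0$. Equation~\eqref{eq:cmc} holds there too.} $\mcm(A)=\mcd_{p_\alpha}(\widetilde A_\alpha)$ with
\begin{align*}
p_\alpha&=\frac{d^2-\alpha}{(d-1)(d+2)}\,,\\
\widetilde A_\alpha&=\frac{(d^2-\alpha)A+(\alpha d+\alpha-2d)A^\tp}{d(d-2+\alpha)}\,.
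\end{align*}
\end{prop}

The unitary channel has the form~\eqref{eq:cmc} with $\lm_\pm=1/(d+1)$~\cite{huang}. If $d\to\infty$ and $\alpha/d\to f$, then $(d+1)\lm_\pm\to1\pm f$. The protocol thus moves from real shadows at $f=1$ to unitary shadows at $f=0$, a value obtained by measuring every qubit in the $Y$ basis. Appendix~\ref{app:var} shows that at $f=0$ the variances also agree asymptotically.

\section{Discussion}
The counting explains the constants in the global results. The factor $d+2$ comes from the $(d-1)(d+2)/2$ non-identity symmetric strings. The factor $d+4$ comes from the same count on one qubit fewer, because fixing one string uses up one qubit. Orthogonal gates and real Cliffords give the same answers because the proof only uses gates common to both groups. The method is specific to qubits, the setting of Ref.~\cite{west}, whereas the Weingarten calculus also applies to ${\rm O}(d)$ in other dimensions.

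The local identity~\eqref{eq:identity} exploits the invisibility of $Y$. Cross terms between $X$ and $Z$ on one qubit do not contribute to the second moment. In $A^2$ they produce a $Y$, which the channel removes. Local unitary shadows do not remove it, so this argument does not sharpen their bound $4^k\|A\|_\infty^2$~\cite{huang}.

\onecolumngrid
\appendix
\clearpage

\section*{Appendices}

\section{Preliminaries}\label{app:prelim}
The Pauli strings form an orthogonal basis of operator space, so $A=\sum_Pa_PP$ with $a_P=\Tr[AP]/d$. The strings of parity $+$ and $-$ are bases of the symmetric and antisymmetric matrices. Hence the numbers of non-identity strings of each parity are
\begin{equation}
N_+(d)=\frac{(d-1)(d+2)}{2}\,,\qquad N_-(d)=\frac{d(d-1)}{2}\,.
\end{equation}
We also need a standard normal form. It is usually deduced from Witt's theorem, but a few gates suffice.

\begin{lemma}\label{lem:orbit}
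Up to signs, conjugation by a real Clifford takes any string $P\neq\id$ to $Z_1$ if $P$ is symmetric, and to $Y_1$ otherwise. If $P$ is symmetric and $Q\notin\{\id,P\}$ commutes with it, then $(P,Q)$ can be taken to $(Z_1,Z_2)$ if $Q$ is symmetric, and to $(Z_1,Y_2)$ otherwise.
\end{lemma}

\begin{proof}
Use Hadamards to turn every $X$ into $Z$. If the weight exceeds one, lower it with a CNOT, which maps $ZZ\mapsto\id Z$, $ZY\mapsto\id Y$ and $YY\mapsto-XZ$. Repeating these steps and applying a SWAP leaves $\pm Z_1$ or $\pm Y_1$. Real gates preserve parity, which decides between the two.

Once $P=\pm Z_1$, we have $\pm Q=\id\otimes Q'$ or $Z\otimes Q'$ with $Q'\neq\id$. Take $Q'$ to $\pm Z_2$ or $\pm Y_2$ by the first part. If the factor $Z_1$ is present, remove it with a CNOT from qubit 1 to qubit 2, which fixes $P$.
\end{proof}

\section{Proof of main results}\label{app:proofs}
Everything will be expressed through the averages
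\begin{equation}
\lm_P=\overline{|\ev P|^2}\,,\qquad\tau_{P,Q}=\overline{\ev P\ev Q\ev{PQ}}\,.
\end{equation}
They satisfy $\lm_\id=1$ and $\tau_{P,P}=\tau_{P,\id}=\tau_{\id,P}=\lm_P$, and are unaffected by the signs of $P$ and $Q$. For $V\in G$, invariance of the Haar measure shows that $V\ket v$ and $\ket v$ have the same distribution under the overline. Thus $\lm_P$ and $\tau_{P,Q}$ are also unchanged when $P$ and $Q$ are both conjugated by $V$. The next two lemmas apply to global and local protocols alike.

\begin{lemma}\label{lem:flip}
We have $\mcm(P)=\lm_PP$. For an observable $A=\sum_Pa_PP$, with the following sums restricted to visible strings,
\begin{equation}\label{eq:moments}
\hat a=\sum_P\frac{a_P}{\lm_P}\ev P\,,\qquad
\mbe[\hat a]=\sum_Pa_P\Tr[\rho P]\,,\qquad
\mbe[\hat a^2]=\sum_{P,Q}a_Pa_Q\,\frac{\tau_{P,Q}}{\lm_P\lm_Q}\Tr[\rho\,QP]\,.
\end{equation}
\end{lemma}

\begin{proof}
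Unless $PQR\propto\id$, the product $PQR$ anticommutes with some $X_j$ or $Z_j$. Applying that gate to $\ket v$ reverses the sign of $\ev P\ev Q\ev R$, whose average is therefore zero.

The case $R=\id$ gives $\Tr[Q\,\mcm(P)]=d\,\overline{\ev P\ev Q}=d\lm_P\delta_{P,Q}$. Hence $\mcm(P)=\lm_PP$, and the formula for $\hat a$ follows. Next, insert $d\rho=\sum_R\Tr[\rho R]R$ into Eq.~\eqref{eq:born} with $F=\ev P\ev Q$. Only the term with $R\propto PQ$ contributes, and that term equals $\Tr[\rho\,QP]\,PQ$. So $\mbe[\ev P\ev Q]=\tau_{P,Q}\Tr[\rho\,QP]$. This gives $\mbe[\hat a^2]$, and its case $Q=\id$ gives $\mbe[\hat a]$.
\end{proof}

\begin{lemma}\label{lem:sum}
For every string $P$,
\begin{equation}\label{eq:sum}
\sum_Q\tau_{P,Q}=d\,\lm_P\,.
\end{equation}
Moreover, $\sum_Q\lm_Q=d$ and $\sum_Q\epsilon_Q\lm_Q=\alpha$.
\end{lemma}

\begin{proof}
Multiplying Eq.~\eqref{eq:pure} on the left by $P$ and applying $\ev{\,\cdot\,}$ gives $d\ev P=\sum_Q\ev Q\ev{PQ}$. Multiply by $\ev P$ and average to obtain Eq.~\eqref{eq:sum}, whose case $P=\id$ is $\sum_Q\lm_Q=d$. Applying $\ev{\,\cdot\,}$ to the transpose of Eq.~\eqref{eq:pure} gives $\sum_Q\epsilon_Q\ev Q^2=d\,|\langle v|v^*\rangle|^2$. Since $U$ is real, this equals $d\,|\langle w|w^*\rangle|^2$, whose average is $\alpha$.
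\end{proof}

We now find the global channel for an arbitrary basis, and specialize to a real one.

\begin{proof}[Proof of Propositions~\ref{prop:cmc} and~\ref{prop:gmc}]
By Lemma~\ref{lem:orbit}, $\lm_P$ takes a single value $\lm_\pm$ on the non-identity strings of parity $\pm$. Lemma~\ref{lem:flip} then gives Eq.~\eqref{eq:cmc}, and Lemma~\ref{lem:sum} reads
\begin{equation*}
1+N_+(d)\lm_++N_-(d)\lm_-=d\,,\qquad1+N_+(d)\lm_+-N_-(d)\lm_-=\alpha\,.
\end{equation*}
Adding and subtracting yields Eq.~\eqref{eq:lambdas}. The second form follows because $1-p_\alpha=\lm_+$, while $A\mapsto\widetilde A_\alpha$ fixes symmetric operators and multiplies antisymmetric ones by $(d+2)(d-\alpha)/[d(d+\alpha-2)]=\lm_-/\lm_+$. For a real basis $\alpha=d$, so $\lm_+=2/(d+2)$ and $\lm_-=0$. This is Proposition~\ref{prop:gmc}.
\end{proof}

The variance needs just one more number.

\begin{proof}[Proof of Proposition~\ref{prop:gvar}]
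The part $A_-$ is invisible and the identity component only shifts $\hat a$, so we may assume $A=A_+$.

As $\proj v$ is symmetric, $\ev B=0$ for every antisymmetric $B$. Thus $\tau_{P,Q}=0$ unless $P$, $Q$ and $PQ$ are all symmetric, that is, unless $P$ and $Q$ are symmetric and commute. By Lemma~\ref{lem:orbit}, all such pairs of distinct non-identity strings share one value $\tau$. The symmetric strings commuting with $Z_1$ are $\id\otimes Q'$ and $Z\otimes Q'$ with $Q'$ symmetric, so Eq.~\eqref{eq:sum} at $P=Z_1$ is
\begin{equation}
d\,\lm_+=2\lm_++2N_+(d/2)\,\tau=2\lm_++\frac{(d-2)(d+4)}{4}\,\tau\,.
\end{equation}
Hence $\tau=4\lm_+/(d+4)$. (For $d=2$ there are no such pairs, and we may give $\tau$ this value.)

Anticommuting pairs cancel in $A^2$, so the sum of $a_Pa_Q\,QP$ over distinct commuting pairs is $A^2-\sum_Pa_P^2\,\id$. Using $\sum_Pa_P^2=\Tr[A^2]/d$ and $\lm_+=2/(d+2)$, Eq.~\eqref{eq:moments} becomes
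\begin{equation*}
\mbe[\hat a^2]=\frac{d+2}{2}\,\frac{\Tr[A^2]}{d}+\frac{2(d+2)}{d+4}\left(\Tr[\rho A^2]-\frac{\Tr[A^2]}{d}\right)
=\frac{d+2}{2d+8}\big(\Tr[A^2]+4\Tr[\rho A^2]\big)\,.
\end{equation*}
Subtracting $\mbe[\hat a]^2=\Tr[\rho A]^2$ completes the proof.
\end{proof}

In a local protocol, $\ket v$ is a product of single-qubit vectors that are independent under the overline. Hence $\lm_P$ and $\tau_{P,Q}$ are products of their single-qubit values.

\begin{proof}[Proof of Proposition~\ref{prop:lmc} and Corollary~\ref{cor:lp}]
Proposition~\ref{prop:gmc} with $d=2$ gives $\lm_X=\lm_Z=1/2$ and $\lm_Y=0$. So $\lm_P=0$ if $P$ contains a $Y$, and $\lm_P=2^{-|P|}$ otherwise, which is the stated channel. On a symmetric single-qubit operator $B$ of unit trace the pseudo-inverse gives $2B-\id/2$, which is the stated shadow. For a visible string $A=P$, Eq.~\eqref{eq:moments} gives $\mbe[\hat a^2]=1/\lm_P=2^{|P|}$ and $\mbe[\hat a]=\Tr[\rho P]$.
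\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lo}]
On one qubit $\ev{XZ}=\ev{ZX}=0$, since these products are antisymmetric. With rows and columns indexed by $p,q\in\{\id,X,Z\}$, we therefore have
\begin{equation}
\left(\frac{\tau_{p,q}}{\lm_p\lm_q}\right)=\begin{pmatrix}1&1&1\\1&2&0\\1&0&2\end{pmatrix},\qquad
\big(2\lm_{qp}\big)=\begin{pmatrix}2&1&1\\1&2&0\\1&0&2\end{pmatrix}.
\end{equation}
The tables differ only by a factor of two at $p=q=\id$. Let $P$ and $Q$ occur in $A$, and let $m$ be the number of qubits of $K$ on which both are the identity. Multiplying over the qubits of $K$ gives
\begin{equation*}
2^m\,\frac{\tau_{P,Q}}{\lm_P\lm_Q}=2^k\lm_{QP}\,.
\end{equation*}
Here $2^m$ is exactly the number of sets $S\subseteq K$ containing the supports of both $P$ and $Q$. Multiply by $a_Pa_Q\Tr[\rho\,QP]$ and sum over $P$ and $Q$. By Lemma~\ref{lem:flip}, the left side becomes $\sum_S\mbe[\hat a_S^2]$ and the right side becomes $2^k\Tr[\rho\,\mcm(A^2)]$. This proves Eq.~\eqref{eq:identity}.

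By Eqs.~\eqref{eq:born} and~\eqref{eq:mc}, $\Tr[\rho\,\mcm(A^2)]=\mbe[\ev{A^2}]\leq\|A\|_\infty^2$. Keeping only the term $S=K$ in Eq.~\eqref{eq:identity} gives the bound.
\end{proof}

\section{On the variances of global orthogonal and unitary shadows}\label{app:var}
The proofs above are complete without this appendix. Here we show that the same counting gives the variance in a complex basis. A closed form, including noise, was derived with the Weingarten calculus in Ref.~\cite{hingane}. We take $d\geq4$ and $\alpha<d$, so that $\lm_\pm>0$.

First, $\tau_{P,Q}$ still vanishes when $P$ and $Q$ anticommute. Two of the anticommuting signed strings $P$, $Q$, $iPQ$ have equal parity; call them $P'$ and $Q'$. The Clifford gate $(P'+Q')/\sqrt2$ is then real up to a phase. It exchanges $P'$ and $Q'$ and negates the third string, so it reverses the sign of $\ev P\ev Q\ev{PQ}$.

Now let $P,Q$ be distinct commuting non-identity strings. The average $\tau_{P,Q}$ is unchanged if $(P,Q)$ is replaced by any two of $P$, $Q$, $PQ$. Either none or two of these three are antisymmetric. By Lemma~\ref{lem:orbit}, $\tau_{P,Q}$ equals $\tau_+=\tau_{Z_1,Z_2}$ in the first case and $\tau_-=\tau_{Z_1,Y_2}$ in the second. Equation~\eqref{eq:sum} at $P=Y_1$ and at $P=Z_1$ reads
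\begin{equation*}
(d-2)\lm_-=\frac{d^2-4}{2}\,\tau_-\,,\qquad(d-2)\lm_+=2N_+(d/2)\,\tau_++2N_-(d/2)\,\tau_-\,,
\end{equation*}
so that
\begin{equation}
\tau_-=\frac{2\lm_-}{d+2}\,,\qquad\tau_+=\frac{4\lm_+-d\,\tau_-}{d+4}\,.
\end{equation}
Grouping the terms of Eq.~\eqref{eq:moments} by parity and summing as in the proof of Proposition~\ref{prop:gvar}, we obtain\footnote{An expression for this variance is stated without derivation in the appendix of Ref.~\cite{west}. It agrees with Eq.~\eqref{eq:cvar} for symmetric $A$, but not in general, because it applies the map $A\mapsto\widetilde A_\alpha$ where the estimator involves its inverse. As a check, Lemma~\ref{lem:flip} requires the second moment $1/\lm_-$ for an antisymmetric string, which Eq.~\eqref{eq:cvar} gives.}
\begin{equation}\label{eq:cvar}
\Var[\hat a]=\sum_{s=\pm}\left(\frac{\lm_s-\tau_s}{d\,\lm_s^2}\Tr[A_s^2]+\frac{\tau_s}{\lm_s^2}\Tr[\rho A_s^2]\right)+\frac{\tau_-}{\lm_+\lm_-}\Tr\big[\rho\,(A_+A_-+A_-A_+)\big]-\Tr[\rho A_0]^2\,.
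\end{equation}

If $d\to\infty$ with $\alpha/d\to0$, then $d\lm_\pm\to1$ and $d^2\tau_\pm\to2$. Equation~\eqref{eq:cvar} then differs from Eq.~\eqref{eq:uvar} by $o(1)\Tr[A_0^2]$, uniformly in $\rho$ and $A$. Since $\Var_{\rm U}\geq\frac{d+1}{d+2}\Tr[A_0^2]$, the ratio of the two variances tends to one whenever $A_0\neq0$.

At $\alpha=2d/(d+1)$ no limit is needed. There $\lm_\pm=1/(d+1)$ and $\tau_\pm=2/[(d+1)(d+2)]$, so both the channel and the variance equal those of unitary shadows. This agrees with Ref.~\cite{hingane} and with Schatzki's construction of exact state 3-designs from orthogonal orbits~\cite{schatzki}.

\end{document}
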